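\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ba}{\mathbf{a}}

\title{Sharp anisotropy dependence of BDDC and FETI-DP solvers for the Bidomain equations on a cardiac slab: deluxe scaling is not optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known condition number bound for BDDC and FETI-DP solvers with deluxe scaling for the cardiac Bidomain Jacobian grows linearly with the anisotropy ratio of the tissue. We determine how far this dependence can be reduced on a slab with rotating fibers, cubic subdomains of side $H$ and trilinear elements of size $h$. The intracellular conductivities $\sigma_l\ge\sigma_t\ge\sigma_n$ are arbitrary, the extracellular ones are comparable to $\sigma_l$, the reaction coefficient is comparable to the membrane capacitance, and the diffusion length of a time step is at most $H$.
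Two lower bounds are proven for oblique fibers, sufficiently fine meshes and a bounded number of primal constraints per face and edge. With deluxe scaling, the largest eigenvalue is at least of order $(\sigma_l/\sigma_n)\log(H/h)$. With any scaling that acts face by face and edge by edge, it is at least of order $\sigma_l/\sqrt{\sigma_t\sigma_n}+\sqrt{\sigma_l/\sigma_n}\,\log^2(H/h)$.
An explicit diagonal scaling, which depends only on the fiber direction, is shown to have condition number at most $C\sigma_l(\sigma_t\sigma_n)^{-1/2}(1+\log(H/h))^2$. It is thus optimal up to logarithms, and up to a constant if $\sigma_t$ is comparable to $\sigma_l$. In particular, deluxe scaling can be worse than a diagonal scaling by an unbounded factor, even for constant coefficients.
\end{abstract}

\section{Introduction}
This work studies how the anisotropy of cardiac tissue limits the convergence of the Balancing Domain Decomposition by Constraints (BDDC, \cite{Do}) and Dual-Primal Finite Element Tearing and Interconnecting (FETI-DP, \cite{Fa}) methods for the Bidomain model \cite{CPS}. The intracellular medium has three conductivities: $\sigma_l$ along the fibers, $\sigma_t$ across the fibers within a laminar sheet, and $\sigma_n$ normal to the sheets. The ratio $\sigma_l/\sigma_n$ is typically close to $100$.

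Dual-primal methods for semi-implicit Bidomain discretizations were analyzed by Zampini \cite{Za}. For a decoupled implicit scheme and the deluxe scaling of \cite{DW}, Huynh, Pavarino and Scacchi \cite[Lemma 5.1]{HPS} bound the squared norm of the averaging operator, and hence the condition number, by a multiple of
\begin{equation}\label{hps}
\max_{\star=i,e}\frac{\tau\sigma^\star_M+H^2(\chi C_m+\tau K_M)}{\tau\sigma^\star_m}\Big(1+\log\frac Hh\Big)^3 .
\end{equation}
Here $\sigma_M^\star$ and $\sigma_m^\star$ are the extreme conductivities of each medium, $\tau$ is the time step and $K_M$ bounds the derivative of the ionic current. The monolithic scheme is treated in \cite{Hu}. The factor $\sigma_l/\sigma_n$ enters (\ref{hps}) through a comparison with the Laplacian. One might hope to remove it, since the deluxe weights are built from the exact Schur complements and are optimal for a local face eigenproblem \cite{PD}.

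We show that this factor cannot be removed for deluxe scaling, that a simpler scaling replaces $\sigma_n$ by $\sqrt{\sigma_t\sigma_n}$, and that no scaling goes further. We work on a slab with cubic subdomains, under the hypotheses (A1) and (A2) below. With $L_h=1+\log(H/h)$, our bounds on the largest eigenvalue are, up to constants, as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
deluxe or $\rho$-scaling & at least $(\sigma_l/\sigma_n)\,L_h$ & Theorem \ref{lower}(i)\\
every scaling & at least $\sigma_l/\sqrt{\sigma_t\sigma_n}+\sqrt{\sigma_l/\sigma_n}\,L_h^2$ & Theorem \ref{lower}(ii)\\
fiber scaling (new, diagonal) & at most $(\sigma_l/\sqrt{\sigma_t\sigma_n})\,L_h^2$ & Theorem \ref{upper}\\
\hline
\end{tabular}
\end{center}
A scaling here means an arbitrary matrix-valued partition of unity on each face and edge. The upper bound uses only vertex and edge average constraints and holds for $H/h\ge6$. The lower bounds require oblique fibers, a fine mesh and a bounded number of constraints per face and edge. For BDDC, they hold for the condition number too. We also show that enriching the edges does not repair deluxe scaling. If the fibers rotate and the other parameters are fixed, its largest eigenvalue on fine meshes grows at least like $(\sigma_l/\sigma_n)^{3/4}$, even when all edge unknowns are primal (Theorem \ref{twist}).

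The closest earlier lower bounds that we know are those of Brenner and Sung \cite{BS} and Brenner and He \cite{BH}. They show that the logarithmic factors of classical substructuring methods are sharp for isotropic problems, and the use of test functions spread over all scales near an edge goes back to them. Weights that vary along the interface were analyzed for scalar heterogeneous coefficients in \cite{PS}. Adaptive coarse spaces, see \cite{CW,PD} and, for anisotropic tensors, \cite{FLS}, gain robustness by letting the number of coarse unknowns depend on the coefficients. Our upper bound uses the face and edge splitting of \cite{KWD,TW}, together with a trace inequality taken along the fibers.

Sections \ref{model} and \ref{num} describe the model and its discretization, and Section \ref{dd} the preconditioners and the new scaling. The upper bound is proved in Section \ref{conv} and the lower bounds in Section \ref{low}.

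\section{The cardiac Bidomain model}\label{model}
The intra- and extracellular potentials $u_i,u_e$, the transmembrane potential $v=u_i-u_e$ and the gating variables $\mathbf w$ satisfy
\begin{align*}
\chi C_m\partial_tv-\operatorname{div}(D_i\nabla u_i)+I_{\rm ion}(v,\mathbf w)&=0,\\
-\chi C_m\partial_tv-\operatorname{div}(D_e\nabla u_e)-I_{\rm ion}(v,\mathbf w)&=-I^e_{\rm app},
\qquad \partial_t\mathbf w=\mathbf R(v,\mathbf w),
\end{align*}
with insulating boundary conditions. The domain is the slab $\Omega=\prod_{k=1}^3(0,N_kH)$, with integers $N_k\ge2$. The coordinates are $(x,y,z)$, and we call the transmural direction $z$ vertical. The sheets run across the wall and the fibers rotate linearly with depth:
\[
\ba_l=(\cos\alpha,\sin\alpha,0),\quad \ba_t=(0,0,1),\quad \ba_n=(-\sin\alpha,\cos\alpha,0),\quad \alpha=\alpha_0+\omega z/H,\quad|\omega|\le\pi .
\]
The tensors are $D_{i,e}=\sum_{\bullet=l,t,n}\sigma^{i,e}_\bullet\ba_\bullet\ba_\bullet^T$, with constant $\sigma_\bullet^{i,e}$. The case $\omega=0$ of constant tensors is allowed. We omit the superscript $i$, fix $\Lambda\ge1$ and assume
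\begin{itemize}
\item[(A1)] $\sigma_l\ge\sigma_t\ge\sigma_n>0$, and $\Lambda^{-1}\sigma_l\le\sigma_\bullet^e\le\Lambda\sigma_l$ for $\bullet=l,t,n$.
\end{itemize}
We set $\mu=\sigma_t/\sigma_l$ and $\eps=\sigma_n/\sigma_l$, so that $0<\eps\le\mu\le1$.

\section{Numerical methods}\label{num}
{\bf a) Space and time discretization.} Let $V_h$ be the $Q_1$ space on the uniform cubic mesh of size $h$, where $H/h\ge6$ is an integer, and let $I^h$ be the nodal interpolant. As in \cite{HPS}, the mass matrix is lumped, the gating variables are advanced first, and the Backward Euler equations for the potentials are solved by Newton's method. Each Jacobian has the quadratic form
\begin{equation}\label{jac}
\tau\int_\Omega D_i\nabla u_i\cdot\nabla u_i+\tau\int_\Omega D_e\nabla u_e\cdot\nabla u_e+\sum_p m_p\gamma_p\,v(p)^2,
\end{equation}
where $m_p$ is the lumped mass of the node $p$ and $\gamma_p$ is the value of $\chi C_m+\tau\partial_vI_{\rm ion}$ at $p$. We assume
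\begin{itemize}
\item[(A2)] $\Lambda^{-1}\chi C_m\le\gamma_p\le\Lambda\chi C_m$ at all nodes, and $g:=\chi C_mH^2/(\tau\sigma_l)\ge1$.
\end{itemize}
The parameters of \cite{HPS} satisfy (A1) with $\Lambda=4.5$, and give $g\ge1$ for $H\ge0.013$ cm.

\medskip\noindent
{\bf b) Properties of the Jacobian form.} Partition $\Omega$ into cubes $\Omega_j$ of side $H$. We divide (\ref{jac}) by $\tau\sigma_lH$ and rescale lengths so that $H=1$, keeping the notation $H/h$ in the main statements. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\Lambda$, and $A\sim B$ if also $B\lesssim A$. An unmarked $\|\cdot\|$ is an $L^2$ norm.

We use $u=(v,u_e)$ as unknowns and put $\partial_l=\ba_l\cdot\nabla$, $\partial_n=\ba_n\cdot\nabla$. Since $u_i=v+u_e$, the hypotheses and the triangle inequality show that the contribution $a^{(j)}$ of $\Omega_j$ to (\ref{jac}) satisfies
\begin{equation}\label{equiv}
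a^{(j)}(u)\sim|u_e|^2_{H^1(\Omega_j)}+b_j(v),\qquad
b_j(w):=\int_{\Omega_j}|\partial_lw|^2+\mu|\partial_zw|^2+\eps|\partial_nw|^2+gw^2 .
\end{equation}

\begin{lemma}\label{planes}
Let $w\in V_h(\Omega_j)$, and let $z_k$ run over the mesh levels of $\overline\Omega_j$. If $f$ is $w$, $\partial_lw$ or $\partial_nw$, then
$h\sum_k\|f(\cdot,\cdot,z_k)\|^2\lesssim\|f\|^2_{L^2(\Omega_j)}$.
\end{lemma}
\begin{proof}
Fix $(x,y)$ and one layer of elements. There $w$ is linear in $z$, so $\partial_lw$ and $\partial_nw$ solve $(\partial_z^2+\omega^2)^2f=0$, and $w$ solves this equation with $\omega=0$. Rescale the layer to unit length. The solution depends continuously on its Cauchy data at an endpoint and on $\omega h\in[-\pi,\pi]$. By compactness, its $L^2$ norm bounds the endpoint value uniformly. Scale back, integrate in $(x,y)$ and sum over the layers.
\end{proof}

\section{Dual-primal preconditioners}\label{dd}
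\subsection{Non-overlapping dual-primal spaces}
The interface $\Gamma$ consists of the open faces, open edges and vertices of the cubes that belong to at least two closed subdomains. For such an object $\cG$, let $\cN_\cG$ be the set of indices of these subdomains. The local Schur complement $S^{(j)}$ assigns to nodal values $u_j$ on $\partial\Omega_j\cap\Gamma$ the least energy $a^{(j)}$ of a finite element extension, denoted by $|u_j|^2_{S^{(j)}}$. We put $|u|_S^2=\sum_j|u_j|^2_{S^{(j)}}$. For a vector $q$ of nodal values on $\cG$, we denote by $|q|_{\cG,j}$ the $S^{(j)}$-seminorm of its extension by zero to the rest of $\partial\Omega_j\cap\Gamma$.

A primal constraint on a face or edge $\cG$ is a linear functional of the nodal values on $\cG$, which must take the same value for all $j\in\cN_\cG$. The primal set always contains the vertex values and, on each edge, the means of the nodal values of both components. Let $\widetilde W_\Gamma$ be the space of interface vectors that satisfy the constraints, and $\widehat W_\Gamma$ its subspace of continuous vectors. Both are taken modulo the vectors with $v=0$ and $u_e$ globally constant. Then $|\cdot|_S^2$ defines positive definite operators $\widetilde S$ and $\widehat S$ on them.

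\subsection{Scalings}
A \emph{scaling} is any family of matrices $D_\cG^{(j)}$, acting on the nodal values of both components on a face or edge $\cG$, with $\sum_{j\in\cN_\cG}D^{(j)}_\cG=\mathrm{Id}$. The projection $E_D:\widetilde W_\Gamma\to\widehat W_\Gamma$ keeps the vertex values and equals $\sum_jD^{(j)}_\cG u_{j,\cG}$ on $\cG$.

\medskip\noindent
{\bf $\rho$-scaling.} All subdomains have the same conductivities, so $D_\cG^{(j)}=|\cN_\cG|^{-1}\mathrm{Id}$.

\medskip\noindent
{\bf Deluxe scaling.} Let $Z_\cG$ be the space of dual variables, that is, the kernel of the primal functionals of $\cG$. Let $S_\cG^{(j)}$ represent the form $|\cdot|^2_{\cG,j}$ on $Z_\cG$. On this space,
\[
D^{(j)}_\cG=\Big(\sum_{k\in\cN_\cG}S^{(k)}_\cG\Big)^{-1}S^{(j)}_\cG .
\]
This determines $E_D$, because $u_{j,\cG}-u_{k,\cG}\in Z_\cG$. Our proofs also cover the variant in which the same formula is applied to all nodal vectors on $\cG$.

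\medskip\noindent
{\bf Fiber scaling.} Let $(x_j,y_j)$ be the center of the horizontal section of $\Omega_j$. Put $\varsigma(z)=1$ if $\sin2\alpha(z)\ge0$, and $\varsigma(z)=-1$ otherwise. Define
\begin{equation}\label{theta}
\theta_j(x,y,z)=\phi\Big(4\varsigma(z)\frac{(x-x_j)(y-y_j)}{H^2}\Big),\qquad \phi(r)=\min\Big\{1,\max\Big\{0,\frac{1+3r}2\Big\}\Big\}.
\end{equation}
At each level, $\theta_j=1$ at two opposite corners of the section, which we call \emph{wide}. From a wide corner, one of the directions $\pm\ba_l$ points into the closed section. At the two other, \emph{thin}, corners we have $\theta_j=0$. Along each side, $\theta_j$ is $3$-Lipschitz and vanishes at distance at least $2/3$ from the wide corner.

The fiber scaling multiplies both components by the nodal weights
\[
d_j=\begin{cases}
1/2&\text{if $\cG$ is shared by two subdomains, one above the other,}\\
\theta_j&\text{if $\cG$ is shared by two subdomains side by side,}\\
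\theta_j/2&\text{if $\cG$ is an edge shared by four subdomains.}
\end{cases}
\]
They sum to one because $\phi(r)+\phi(-r)=1$. At vertices we put $d_j=1/|\cN_\cG|$. A subdomain thus gets no weight on its vertical faces near a thin corner, where it contains only short pieces of fibers.

\subsection{BDDC and FETI-DP preconditioners}
The BDDC operator is $E_D\widetilde S^{-1}E_D^T\widehat S$. The FETI-DP operator is $B_D\widetilde SB_D^T\,B\widetilde S^{-1}B^T$, where $B$ is the jump operator and $B_D^TB=\mathrm{Id}-E_D$. Their eigenvalues are at least $1$, and their spectra agree except possibly for the eigenvalue $1$ \cite[Theorem 4.2]{MS}. The BDDC operator is the product of $E_D$ with its adjoint in the energy inner product. Hence the common largest eigenvalue is
\begin{equation}\label{lmax}
\lmax=\sup_{u\in\widetilde W_\Gamma}|E_Du|_S^2/|u|_S^2 ,
\end{equation}
and it bounds both condition numbers from above.

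\begin{lemma}\label{lmin}
Under (A1) and (A2), for every scaling, the BDDC condition number is $\sim\lmax$.
\end{lemma}
\begin{proof}
Take two primal vertices $P\ne P'$ of one subdomain and let $f(u)=u_e(P)-u_e(P')$, so that $f(E_Du)=f(u)$. The Sobolev--Poincar\'e inequality in $L^6$ and an inverse inequality give $f(u)^2\lesssim h^{-1}|u|_S^2$ on $\widetilde W_\Gamma$. This means $f^TE_D\widetilde S^{-1}E_D^Tf\lesssim h^{-1}$. Testing with $v=0$ and $u_e$ the nodal basis function at $P$ gives $f^T\widehat S^{-1}f\gtrsim h^{-1}$. The smallest eigenvalue is therefore $\lesssim1$.
\end{proof}

\section{Convergence rate estimate}\label{conv}
We begin with two classical tools. All $H^{1/2}$ norms are Sobolev--Slobodeckij norms.

\begin{proposition}[Multiplicative trace inequality]\label{mult}
If $w\in H^1((0,c_1)\times(0,c_2))$ with $c_1,c_2\in[1/6,1]$, then
\[
\|w(\cdot,0)\|^2_{H^{1/2}(0,c_1)}\lesssim(\|w\|+\|\partial_1w\|)(\|w\|+\|\partial_2w\|).
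\]
\end{proposition}
\begin{proof}
Expand $w$ in cosines of the first variable, with coefficients $w_k$. The left side is equivalent to $\sum_k(1+k)w_k(0)^2$. Use $w_k(0)^2\lesssim\|w_k\|(\|w_k\|+\|w_k'\|)$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}[Discrete cutoff]\label{cut}
Let $I$ be an interval with endpoints in $h\mathbb Z$ and length in $[1/2,1]$, and let $w$ be continuous and piecewise linear on its mesh. Let $d:h\mathbb Z\to[0,1]$ vanish outside $I$, and let the nodes of $I$ split into boundedly many runs of consecutive nodes on each of which $d$ is $3$-Lipschitz. Then
\[
\|w\|^2_{L^\infty(I)}\lesssim L_h\|w\|^2_{H^{1/2}(I)},\qquad
\|I^h(dw)\|^2_{H^{1/2}(\mathbb R)}\lesssim\|w\|^2_{H^{1/2}(I)}+L_h\|w\|^2_{L^\infty(I)} .
\]
\end{proposition}
\begin{proof}
The first bound is the discrete Sobolev inequality, see \cite{BPS} and \cite[Ch.~4]{TW}. For the second, it suffices to treat $d$ supported on one run. The squared seminorm of a piecewise linear function with nodal values $w_p$ is equivalent to $\sum_{p\ne q}(w_p-w_q)^2/(p-q)^2$. Apply this to $I^h(dw)$. By the Lipschitz bound, pairs inside the run contribute $\lesssim|w|^2_{H^{1/2}(I)}+\|w\|_{L^\infty}^2$. Pairs with exactly one node in the run contribute $\lesssim L_h\|w\|^2_{L^\infty}$.
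\end{proof}

Our first main result is the following.

\begin{theorem}\label{upper}
Assume (A1) and (A2). With the fiber scaling, the condition numbers of the BDDC and FETI-DP operators are at most
\[
C\,\frac{\sigma_l}{\sqrt{\sigma_t\sigma_n}}\Big(1+\log\frac Hh\Big)^2,
\]
where $C$ depends only on $\Lambda$.
\end{theorem}

The proof rests on two lemmas. Let $\cM_j$ be the set of all mesh lines of unit length in $\partial\Omega_j$. Fix $x_*\in h\mathbb Z\cap[2/3,5/6]$. Let $\cM_j^*$ consist of the vertical lines of $\cM_j$, the lines of $\cM_j$ in the two horizontal faces and, at every mesh level, the four segments of length $x_*$ that run from a wide corner along a side of the section.

\begin{lemma}\label{trace}
For $w\in V_h(\Omega_j)$,
\[
h\sum_{I\in\cM_j^*}\|w\|^2_{H^{1/2}(I)}\lesssim(\mu\eps)^{-1/2}\,b_j(w),\qquad
h\sum_{I\in\cM_j}\|w\|^2_{H^{1/2}(I)}\lesssim\|w\|^2_{H^1(\Omega_j)} .
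\]
\end{lemma}
\begin{proof}
For a family of parallel mesh lines in a face, $h$ times the sum over the lines is equivalent to an integral, since $w$ is piecewise linear in the transverse variable. Apply Proposition \ref{mult} in the planes spanned by the direction of the lines and the normal to the face, and integrate. This proves the second bound. For vertical lines, and for lines in horizontal faces, one of the two directions is $z$. Their contribution is thus
\[
\lesssim(\|w\|+\|\partial_zw\|)\,\|w\|_{H^1}\lesssim\mu^{-1/2}\eps^{-1/2}b_j(w).
\]

It remains to treat the segments starting at wide corners. By Lemma \ref{planes} it is enough to prove, on one horizontal section $Q$, that
\begin{equation}\label{slice}
\|w\|^2_{H^{1/2}(I)}\lesssim\eps^{-1/2}K,\qquad K:=\int_Q|\partial_lw|^2+\eps|\partial_nw|^2+w^2 .
\end{equation}
By the symmetries of the square, we may take $Q=(0,1)^2$, $\alpha\in[0,\pi/2]$ and $I\subset[0,5/6]\times\{0\}$. Since $\partial_x=\cos\alpha\,\partial_l-\sin\alpha\,\partial_n$, we have
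\[
\|\partial_xw\|\le(1+\eps^{-1/2}\sin\alpha)K^{1/2},\qquad\|\partial_yw\|\le\eps^{-1/2}K^{1/2}.
\]
If $\sin\alpha\le\sqrt\eps$, Proposition \ref{mult} on $Q$ gives (\ref{slice}). Otherwise, apply it to the function $(\xi_1,\xi_2)\mapsto w(\xi_1+\xi_2\cos\alpha,\xi_2\sin\alpha)$ on $(0,5/6)\times(0,1/6)$. The change of variables maps into $Q$, has Jacobian $\sin\alpha$, and turns the two derivatives into $\partial_x$ and $\partial_l$. The resulting bound is a multiple of $(\sin\alpha)^{-1}(1+\eps^{-1/2}\sin\alpha)K\le2\eps^{-1/2}K$.
\end{proof}

\begin{lemma}\label{core}
Let $\cG$ be a face, edge or vertex, let $j,k\in\cN_\cG$, $w\in V_h(\Omega_k)$ and $\bar g\ge1$. There is $W\in V_h(\Omega_j)$, equal to $d_kw$ at the nodes of $\cG$ and to zero at the other nodes of $\partial\Omega_j$, such that
\[
|W|^2_{H^1}+\bar g\|W\|^2\lesssim h\sum_{I\in\cM_k^*}\Big(\|w\|^2_{H^{1/2}(I)}+L_h\|w\|^2_{L^\infty(I)}\Big)+\sqrt{\bar g}\,\|w\|\,\|w\|_{H^1}+\bar g\|w\|^2 .
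\]
The same holds with $1$ in place of $d_k$ and $\cM_k$ in place of $\cM_k^*$.
\end{lemma}
\begin{proof}
The two statements have the same proof.

{\bf Face contributions.} Use coordinates $\xi_1,\xi_2$ along the face, and let $\xi_3$ be the distance from it. Write the prescribed face values as $\tilde w=\sum c_{pq}s_p(\xi_1)s_q(\xi_2)$, where $s_p=I^h\sin(p\pi\,\cdot)$ and $1\le p,q<1/h$. The $s_p$ are orthogonal in $L^2$, in $H_0^1$ and as nodal vectors, with $\|s_p\|\sim1$ and $\|s_p'\|\lesssim p$. Let $e_{pq}$ be the smallest multiple of $h$ that is at least $(p+q+\sqrt{\bar g})^{-1}$, and set
\[
W=\sum c_{pq}\,s_p(\xi_1)s_q(\xi_2)\max\{0,1-\xi_3/e_{pq}\}.
\]
Then
\[
|W|^2_{H^1}+\bar g\|W\|^2\lesssim\sum c_{pq}^2\big(e_{pq}^{-1}+(p^2+q^2+\bar g)e_{pq}\big)\lesssim\sum(p+q)c_{pq}^2+(\sqrt{\bar g}+\bar gh)\|\tilde w\|^2 .
\]
The trace and inverse inequalities give $\|\tilde w\|^2\lesssim\|w\|\,\|w\|_{H^1}$ and $h\|\tilde w\|^2\lesssim\|w\|^2$, which bound the last term.

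A function $\sum c_ps_p$ of one variable has $p$-th Fourier sine coefficient $c_p\,(\sin(p\pi h/2)/(p\pi h/2))^2$, which is comparable to $c_p$. Hence $\sum p\,c_p^2$ is bounded by the squared $H^{1/2}$ norm of its odd periodic extension, and so by that of its extension by zero to $\mathbb R$. Consequently
\[
\sum(p+q)c^2_{pq}\lesssim h\sum\|\tilde w\|^2_{H^{1/2}(\mathbb R)},
\]
where the last sum runs over the mesh lines of the face. On each of these lines, the weight vanishes outside one segment of $\cM_k^*$. It satisfies the hypothesis of Proposition \ref{cut}, because $|\omega|\le\pi$ implies that $\varsigma$ has at most four intervals of constancy in a subdomain. That proposition gives the claim.

{\bf Edge and vertex contributions.} Let $W$ vanish at all nodes outside $\cG$. The left side is then $\lesssim(h+\bar gh^3)\sum w(p)^2$, summed over the nodes $p\in\cG$ with $d_k(p)>0$. The part with $\bar gh^3$ is $\lesssim\bar g\|w\|^2$. Each such node is an endpoint of a segment of $\cM_k^*$. Indeed, vertices and nodes of horizontal edges are endpoints of vertical lines, and a node of a vertical edge with $d_k(p)>0$ is a wide corner. Hence $h\sum w(p)^2\lesssim h\sum_{I\in\cM_k^*}\|w\|^2_{L^\infty(I)}$.
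\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $u\in\widetilde W_\Gamma$, and let $(v_k,u_{e,k})$ be its extensions of least energy. On an object $\cG$ of $\partial\Omega_j$, the first component of $E_Du$ is $\sum_kd_kv_k$. We extend each term by Lemma \ref{core} with $\bar g=g$. We then use Proposition \ref{cut}, Lemma \ref{trace} and $\sqrt g\,\|v_k\|\,\|v_k\|_{H^1}\le\eps^{-1/2}b_k(v_k)$. The sum $V_j$ of the extensions satisfies
\begin{equation}\label{vpart}
b_j(V_j)\le|V_j|^2_{H^1}+g\|V_j\|^2\lesssim(\mu\eps)^{-1/2}L_h^2\sum_kb_k(v_k),
\end{equation}
where $k$ runs over $j$ and its at most $26$ neighbors.

For the second component, let $\cG$ be an edge or a face. Let $c$ be the common mean of the $u_{e,k}$ on $\cG$ if it is an edge, or on one of its edges if it is a face. Let $c_k$ be the mean of $u_{e,k}$ on $\Omega_k$. By Proposition \ref{cut}, Lemma \ref{trace} and the Poincar\'e inequality, $(c_k-c)^2\lesssim L_h|u_{e,k}|^2_{H^1}$. On $\cG$,
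\[
(E_Du)_e-u_{e,j}=\sum_kd_k(u_{e,k}-c)-(u_{e,j}-c),
\]
and at vertices this difference vanishes. Split $u_{e,k}-c=(u_{e,k}-c_k)+(c_k-c)$ and apply Lemma \ref{core} with $\bar g=1$. The first part has an extension of energy $\lesssim L_h^2|u_{e,k}|_{H^1}^2$, and the constant has one of energy $\lesssim L_h(c_k-c)^2$. Adding $u_{e,j}$, we obtain an extension $U_j$ of $(E_Du)_e$ with $|U_j|^2_{H^1}\lesssim L_h^2\sum_k|u_{e,k}|^2_{H^1}$.

Together with (\ref{vpart}) and (\ref{equiv}), this gives $|E_Du|_S^2\lesssim(\mu\eps)^{-1/2}L_h^2|u|^2_S$. The theorem follows from (\ref{lmax}).
\end{proof}

\section{Lower bounds}\label{low}
We now require the fibers to be oblique to the vertical faces at one level:
\begin{itemize}
\item[(A3)] on some horizontal plane of the interface, $\min\{|\sin\alpha|,|\cos\alpha|\}\ge2\nu>0$.
\end{itemize}

\begin{theorem}\label{lower}
Assume (A1)--(A3), and let each face and edge carry at most $m$ primal constraints. There are $c=c(\Lambda,\nu)>0$ and $C_0=C_0(\Lambda,\nu,m)$ such that, if
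\begin{equation}\label{fine}
H/h\ge C_0\,g\,(\sigma_l/\sigma_n)^2,
\end{equation}
then the following bounds hold.
\begin{itemize}
\item[(i)] For the deluxe scaling and the $\rho$-scaling, $\displaystyle\lmax\ge c\,\frac{\sigma_l}{\sigma_n}\log\frac Hh$.
\item[(ii)] For every scaling, $\displaystyle\lmax\ge c\Big(\frac{\sigma_l}{\sqrt{\sigma_t\sigma_n}}+\sqrt{\frac{\sigma_l}{\sigma_n}}\,\log^2\frac Hh\Big)$.
\end{itemize}
The bound by the second term of (ii) holds with any number of edge constraints.
\end{theorem}

\begin{theorem}\label{twist}
Assume (A1)--(A3), (\ref{fine}) and $\omega\ne0$. Let each face carry at most $m$ primal constraints and each edge any number. For the deluxe scaling and the $\rho$-scaling,
\[
\lmax\ge c'(\sigma_l/\sigma_n)^{3/4},
\]
where $c'>0$ depends only on $\Lambda,\nu,m,\omega,g$ and $\sigma_t/\sigma_l$.
\end{theorem}

Theorems \ref{upper} and \ref{lower} and Lemma \ref{lmin} have the following immediate consequence.

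\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{lower}, including (\ref{fine}), the BDDC condition numbers satisfy
\[
\frac{\operatorname{cond}_{\rm deluxe}}{\operatorname{cond}_{\rm fiber}}\ge c(\Lambda,\nu)\,\frac{\sqrt{\sigma_t/\sigma_n}}{\log(H/h)} .
\]
If also $\sigma_t\ge\sigma_l/\Lambda$, the infimum of the BDDC condition number over all scalings lies between two positive multiples of $\sqrt{\sigma_l/\sigma_n}\,\log^2(H/h)$, with constants depending only on $\Lambda$ and $\nu$.
\end{corollary}

The quotient is unbounded as $\sigma_n\to0$ if $H/h$ is of the order of the threshold (\ref{fine}) and the other parameters are fixed.

\subsection{Test functions}
From now on, hidden constants may also depend on $\nu$. Condition (\ref{fine}) reads $h\le\eps^2/(C_0g)$. Thus $gh^2\le1$, and by enlarging $C_0$ we may take $h$ smaller than any given function of $\Lambda,\nu,m$.

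Place the origin at an interior subdomain vertex on the plane in (A3). After possibly reflecting $y$ and changing the signs of $\ba_l$ and $\ba_n$, we have
\[
\ba_n=(n_1,n_2,0),\qquad\ba_l=(n_2,-n_1,0),\qquad n_1(z),n_2(z)\ge\nu\quad\text{for }|z|\le z_0:=\nu/\pi .
\]
The coordinates $s=n_1x+n_2y$ across the sheets and $\eta=n_2x-n_1y$ along the fibers satisfy
\[
\partial_ls=0,\qquad\partial_ns=1,\qquad\partial_zs=-\omega\eta,\qquad\partial_z\eta=\omega s .
\]
We use the three subdomains
\[
\Omega_1=(0,1)^3,\qquad\Omega_2=(0,1)\times(-1,0)\times(0,1),\qquad\Omega_3=(-1,0)^2\times(0,1).
\]
Let $\cE$ be their common vertical edge, and let $\cF\subset\{y=0\}$ be the face between $\Omega_1$ and $\Omega_2$. For $|z|\le z_0$, the corner at $\cE$ is thin in $\Omega_1$ and wide in $\Omega_2$. In the quadrant $x,y\ge0$ we have $|\eta|\le x+y\le s/\nu$, and the area between the levels $s$ and $s+ds$ is $\sim s\,ds$.

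Fix smooth functions $\Phi_0,\Phi_1:\mathbb R\to[0,1]$. The function $\Phi_0$ is supported in $(0,1)$ and equals $1$ on $[1/3,2/3]$. The function $\Phi_1$ equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $\Phi\in\{\Phi_0,\Phi_1\}$, $r_0>0$ and $L\ge1$, define the profile
\[
f(s)=\Phi\big(L^{-1}\log(s/r_0)\big),\qquad r_1=r_0e^L ,
\]
extended as a constant to $s\le0$.

\begin{lemma}\label{thin}
Let $h/\sqrt\eps\le r_0$ and $r_1\le\ell\le z_0$. Let $\psi\in C_c^\infty(-z_0,z_0)$ satisfy $\ell\|\psi'\|+\ell^2\|\psi''\|\lesssim\|\psi\|$. On the quadrant $x,y\ge0$, the function $w=I^h(f(s)\psi(z))$ is supported in $x,y\le1/2$. On $\Omega_1$ and on the subdomain below it,
\[
b_j(w)\lesssim\big(\eps/L+(g+\mu\ell^{-2})r_1^2\big)\|\psi\|^2 .
\]
\end{lemma}
\begin{proof}
The support lies in $x,y\le r_1/\nu+h\le1/\pi+1/6$. The derivatives of $f$ are supported in $[r_0,r_1]$, where $|f'|\lesssim(Ls)^{-1}$ and $|f''|\lesssim(Ls^2)^{-1}$. For $\bar w=f(s)\psi$ we have
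\[
\partial_l\bar w=0,\qquad\partial_n\bar w=f'\psi,\qquad|\partial_z\bar w|\lesssim|\psi|+|\psi'| .
\]
Integration against $s\,ds$ over $(0,r_1)$ gives the stated bound for $\bar w$.

Next, $|D^2\bar w|\lesssim|f''\psi|+|f'|(|\psi|+|\psi'|)+|f\psi''|$, and $\ell^{-2}\le r_1^{-2}\le(Lr_0^2)^{-1}$. Hence
\begin{equation}\label{h2}
|\bar w|^2_{H^2}\lesssim\Big(\frac1{L^2r_0^2}+\frac1{L\ell^2}+\frac{r_1^2}{\ell^4}\Big)\|\psi\|^2\lesssim\frac{\|\psi\|^2}{Lr_0^2}.
\end{equation}
Since $gh^2\le1$, the standard interpolation estimate gives $b_j(w-\bar w)\lesssim h^2|\bar w|_{H^2}^2\lesssim(\eps/L)\|\psi\|^2$.
\end{proof}

To meet the primal constraints, we divide $J=(0,z_0/2)$ into $3m+1$ intervals of equal length $\ell$ and place in each a rescaled copy of a fixed smooth bump. Let $\Psi$ be the span of these bumps. Every $\psi\in\Psi$ satisfies the hypothesis of Lemma \ref{thin}, and $\|I^h\psi\|_{L^2(J)}\sim\|\psi\|$ for small $h$. Any $3m$ homogeneous linear conditions are satisfied by some $\psi\in\Psi$ with $\|\psi\|=1$.

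Unless stated otherwise, we choose
\begin{equation}\label{param}
r_0=h/\sqrt\eps,\qquad L=\tfrac18\log(1/h).
\end{equation}
By (\ref{fine}), $r_1^2=h^{7/4}/\eps\le h^{1/4}\eps^2/g$. For small $h$ it follows that
\begin{equation}\label{small}
r_1\le\ell,\qquad r_1\le\nu\sqrt\eps/8,\qquad(g+\ell^{-2}+\eps^{-1})\,r_1^2\le\eps/L .
\end{equation}

\subsection{Deluxe scaling and \texorpdfstring{$\rho$}{rho}-scaling}
The edge blocks of the Schur complements do not distinguish thin from wide corners.

\begin{lemma}\label{edge}
For $j\in\cN_\cE$ and every nodal vector $q$ on $\cE$, we have $|q|^2_{\cE,j}\sim h|q|^2$, where $|q|$ is the Euclidean norm.
\end{lemma}
\begin{proof}
Extension by zero gives the upper bound, as $gh^2\le1$. For the lower bound, let $w$ be either component of the extension of least energy. It vanishes at the nodes of the two faces adjacent to $\cE$. By (\ref{equiv}) and Lemma \ref{planes}, it suffices to prove $w(0,0)^2\lesssim\int|\partial_lw|^2\,dx\,dy$ on each mesh plane.

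This inequality is scale invariant, so let $h=1$. By symmetry, let the section lie in $x,y\ge0$ and let $\partial_l=a_1\partial_x+a_2\partial_y$ with $|a_2|\ge2^{-1/2}$. On each element, $\partial_lw$ is affine, so its $L^2$ norm controls its values and its gradient. On $[1,2]\times[0,1]$, its value at $(1,0)$ is $a_2w(1,1)$. On $[0,1]^2$, its gradient has length $|w_{xy}|=|w(0,0)+w(1,1)|$. These two quantities control $w(0,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(i)]
Take the profile $\Phi_1$. Let $u=(I^h(f(s)\psi),0)$ on $\Omega_1$ and $u=0$ on all other subdomains. Its interface values vanish except on $\cE$ and on the two adjacent faces of $\Omega_1$. Choose $\psi\in\Psi$ with $\|\psi\|=1$ so that the primal functionals of these three objects vanish. Then $u\in\widetilde W_\Gamma$ and $u_{1,\cE}\in Z_\cE$. Lemma \ref{thin} and (\ref{small}) give $|u|_S^2\lesssim\eps/L$, whereas $h|u_{1,\cE}|^2\sim1$.

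On the boundary of the diagonal neighbor $\Omega_3$, the average $E_Du$ equals $q=D_\cE^{(1)}u_{1,\cE}$ on $\cE$ and vanishes elsewhere. For the $\rho$-scaling, $q=u_{1,\cE}/4$. For the deluxe scaling, Lemma \ref{edge} shows that all eigenvalues of $S^{(1)}_\cE$ and of $\sum_kS_\cE^{(k)}$ are $\sim h$, so again $|q|\gtrsim|u_{1,\cE}|$. Therefore $|E_Du|_S^2\ge|q|^2_{\cE,3}\gtrsim1$, and $\lmax\gtrsim L/\eps$.
\end{proof}

\subsection{Arbitrary scalings}
We identify a nodal vector $q$ on $\cF$ with a pair of finite element functions vanishing on $\partial\cF$, and define
\[
\|q\|_*^2=\int_J\int_0^{\sqrt\eps}|q(x,z)|^2\,\frac{dx}x\,dz .
\]

\begin{lemma}\label{hardy}
For every such $q$, we have $\|q\|_*^2\lesssim|q|^2_{\cF,1}$ and $\sqrt\eps\,\|q\|_*^2\lesssim|q|^2_{\cF,2}$.
\end{lemma}
\begin{proof}
Let $w$ be a component of the extension of least energy to $\Omega_j$, $j=1,2$. It vanishes on $x=0$. Fix $z\in J$ and use the coordinates $(\sqrt\eps\,\eta,s)$. In them, $\int(|\partial_lw|^2+\eps|\partial_nw|^2)\,dx\,dy$ is $\sqrt\eps$ times the Dirichlet integral. The quadrant of $\Omega_j$ becomes a sector of opening $\vartheta_j\le\pi$, and $\vartheta_1\le2\sqrt\eps/\nu$ because $|\eta|\le s/\nu$ in $\Omega_1$.

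The arcs of this sector with radius at most $\sqrt\eps$ stay in the section of $\overline\Omega_j$. The radius of the point $(x,0)$ is proportional to $x$ and at most $x$. Integrate the angular derivative along these arcs and use the Cauchy--Schwarz inequality. This gives
\[
\int_0^{\sqrt\eps}w(x,0,z)^2\,\frac{dx}x\le\frac{\vartheta_j}{\sqrt\eps}\int\big(|\partial_lw|^2+\eps|\partial_nw|^2\big)\,dx\,dy .
\]
Now integrate over $J$ and use (\ref{equiv}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(ii)]
We bound $\lmax$ by each of the two terms separately.

{\bf Face contributions.} Take the profile $\Phi_0$ and put $R=(s^2+\eps y^2)^{1/2}$. Define
\[
u^{(1)}=(I^h(f(s)\psi),0)\ \text{ on }\Omega_1,\qquad u^{(2)}=(I^h(f(R)\psi),0)\ \text{ on }\Omega_2,
\]
each being zero on all other subdomains. By (\ref{small}), both vanish on all edges and vertices, and on all faces except $\cF$ and the two faces of $\Omega_1,\Omega_2$ in $\{x=0\}$. They have the same values $q$ on $\cF$. We can therefore choose $\psi\in\Psi$ with $\|\psi\|=1$ so that both belong to $\widetilde W_\Gamma$, whatever the edge constraints are.

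Lemma \ref{thin} gives $|u^{(1)}|^2_S\lesssim\eps/L$. In $\Omega_2$, for $z\in J$,
\[
|\partial_lR|\le\sqrt\eps,\qquad|\nabla R|\lesssim1,\qquad|\partial_zR|\le\pi|\eta|\lesssim R/\sqrt\eps,\qquad|D^2R|\lesssim1/R,
\]
and the area between the levels $R$ and $R+dR$ is $\lesssim\eps^{-1/2}R\,dR$. The integrals in the proof of Lemma \ref{thin}, including (\ref{h2}), now give
\[
|u^{(2)}|_S^2\lesssim\eps^{-1/2}\Big(\frac\eps L+(g+\ell^{-2}+\eps^{-1})r_1^2+\frac{h^2}{Lr_0^2}\Big)\lesssim\frac{\sqrt\eps}L .
\]

On $\partial\Omega_2$, the average $E_Du^{(1)}$ equals $D^{(1)}_\cF q$ on $\cF$ and vanishes elsewhere. On $\partial\Omega_1$, the average $E_Du^{(2)}$ equals $D^{(2)}_\cF q$ on $\cF$ and vanishes elsewhere. By Lemma \ref{hardy} and (\ref{lmax}),
\[
\sqrt\eps\,\|D_\cF^{(1)}q\|_*^2\lesssim\lmax\,\eps/L,\qquad\|D_\cF^{(2)}q\|_*^2\lesssim\lmax\sqrt\eps/L .
\]
Since $D_\cF^{(1)}+D_\cF^{(2)}=\mathrm{Id}$, we get $\|q\|_*^2\lesssim\lmax\sqrt\eps/L$. On the other hand, $q=(I^h\psi,0)$ for
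\[
r_0e^{L/3}/\nu+h\le x\le r_0e^{2L/3}-h .
\]
As $h\le r_0$ and $L$ is large, $\|q\|_*^2\gtrsim L$. Hence $\lmax\gtrsim L^2/\sqrt\eps$.

{\bf Vertex contributions.} Fix $\psi_0\in C_c^\infty(-1,1)$ with $\psi_0(0)=1$. For $k=0,\dots,6m$, put
\[
\delta_k=4^kh^{3/4}/\sqrt\eps,\qquad\ell_k=e\,\delta_k\sqrt{\mu/\eps}.
\]
Let $w_k$ be the function of Lemma \ref{thin} with $\Phi=\Phi_0$, $L=1$, $r_0=\delta_k$, $\ell=\ell_k$ and $\psi=\psi_0(\cdot/\ell_k)$. By (\ref{fine}),
\[
\ell_k\le e\,4^{6m}h^{1/4},\qquad g\delta_k^2\le16^{6m}h^{1/2}\eps .
\]
For small $h$ the lemma thus applies and gives $b_j(w_k)\lesssim\eps\ell_k\sim\delta_k\sqrt{\mu\eps}$. The $w_k$ have disjoint supports, because $e<4$ and $\delta_0/h$ is large.

Let $w=\sum c_kw_k$. Put $u=(w,0)$ on $\Omega_1$ and on the subdomain below it, and $u=0$ elsewhere. This vector jumps only on four vertical faces and two horizontal edges. Some nonzero choice of the $6m+1$ coefficients therefore gives $u\in\widetilde W_\Gamma$, and
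\[
|u|^2_S\lesssim\sqrt{\mu\eps}\,\sum c_k^2\delta_k .
\]
There is no jump across horizontal faces. For every scaling, then, $E_Du=(w,0)$ on the bottom face of $\Omega_1$ and $E_Du=0$ on the bottom face of $\Omega_2$.

Let $V$ be the first component of the extension of least energy of $E_Du$. It is continuous, with $V(x,h,0)=w(x,h,0)$ and $V(x,-h,0)=0$ for $h\le x\le1-h$. The fiber through $(x,h,0)$ reaches $(x+2hn_2/n_1,-h,0)$ after a length $2h/n_1$. Integration along these segments and Lemma \ref{planes} give
\[
\sum c_k^2\delta_k\lesssim\int_h^{1/2}w(x,h,0)^2\,dx\lesssim h\int_0^1\!\!\int_{-h}^h|\partial_lV(x,y,0)|^2\,dy\,dx\lesssim|E_Du|_S^2 .
\]
The first inequality holds because $w_k(x,h,0)=1$ on a subinterval of $(h,1/2)$ of length $\gtrsim\delta_k$. We conclude that $\lmax\gtrsim(\mu\eps)^{-1/2}$.
\end{proof}

\subsection{Rotating fibers and fully primal edges}
In this subsection, hidden constants may also depend on $m,\omega,g$ and $\mu$. If $\omega\ne0$, the commutator $[\partial_z,\partial_l]=\omega\partial_n$ generates the weakly conducting direction, as in H\"ormander's condition \cite{Ho}. We exploit this by averaging over curves tangent to the sheets, a device known from subelliptic Poincar\'e inequalities \cite{Je}.

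\begin{lemma}\label{sub}
Let $\omega\ne0$, $0<d\le1/2$ and $V\in V_h(\Omega_2)$. Then
\[
\int_J\int_0^dV(x,0,z)^2\,dx\,dz\lesssim\sqrt d\;b_2(V).
\]
\end{lemma}
\begin{proof}
Put $G=|V|+|\partial_lV|+|\partial_zV|$ and $T=z_0/2$. For $(\xi,\zeta,\beta)\in(0,d)\times J\times(0,1)$, let $\mathbf x(r)$ be the integral curve of $\ba_l+\beta\ba_t$ that starts at $(\xi,0,\zeta)$. For $0<r\le T$ it stays in $\Omega_2\cap\{z<z_0\}$. By the one-dimensional trace inequality and the Cauchy--Schwarz inequality,
\begin{equation}\label{path}
V(\xi,0,\zeta)^2\lesssim\Big(\int_0^TG(\mathbf x(r))\,dr\Big)^2\lesssim d^{-1/2}\int_0^T(d+r^2)\,G(\mathbf x(r))^2\,dr .
\end{equation}
We integrate in $(\xi,\zeta,\beta)$ and treat the weights $d$ and $r^2$ separately.

For fixed $\beta$, the map $(\xi,\zeta,r)\mapsto\mathbf x(r)$ is injective, because $y$ strictly decreases along the flow. Its Jacobian has modulus $n_1(\zeta)\ge\nu$, because the field is divergence free. The term with weight $d$ thus integrates to $\lesssim d\|G\|^2$.

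For fixed $\xi$, replace $\zeta$ by the final height $z=\zeta+\beta r$ and put $\varphi=\omega\beta r/2\in(-1,1)$. In polar coordinates about $(\xi,0)$, the horizontal part of $\mathbf x(r)$ has radius $r\sin\varphi/\varphi$ and angle $\alpha(z)-\varphi$. Hence $(\zeta,\beta,r)\mapsto\mathbf x(r)$ is injective, with Jacobian of modulus $\frac12|\omega|r^2(\sin\varphi/\varphi)^2$. The term with weight $r^2$ integrates to $\lesssim\|G\|^2$ for each $\xi$, and to $\lesssim d\|G\|^2$ in total.

Since $\|G\|^2\lesssim b_2(V)$, the claim follows from (\ref{path}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{twist}]
Since $\lmax\ge1$, we may assume that $\eps$ is small. Take the profile $\Phi_0$ with $L=1$ and $r_0=\delta:=\nu\sqrt\eps/e$. Let $u=(I^h(f(s)\psi),0)$ on $\Omega_1$ and $u=0$ elsewhere. It vanishes on all edges and vertices. Choose $\psi\in\Psi$ with $\|\psi\|=1$ so that the primal functionals vanish on the two faces involved. Then $u\in\widetilde W_\Gamma$ and $q=u_{1,\cF}\in Z_\cF$. Lemma \ref{thin} gives $|u|^2_S\lesssim\eps$. In each layer of elements, $q=(I^h\psi,0)$ on an $x$-interval of length $\gtrsim\delta$ inside $(0,\sqrt\eps)$. With $\Sigma=(0,\sqrt\eps)\times J$, we therefore have $\|q\|^2_{L^2(\Sigma)}\gtrsim\delta$.

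The interpolant of $\bar w=f(s)\psi(z)\psi_0(y/\sqrt\delta)$ extends the first component of $q$ into $\Omega_2$ and vanishes on the rest of $\partial\Omega_2$. The horizontal sections of the support of $\bar w$ have area $\lesssim\delta^{3/2}$. On this support $|\eta|\lesssim\sqrt\delta$, and so
\[
|\partial_l\bar w|+|\partial_z\bar w|\lesssim\delta^{-1/2},\qquad|\bar w|+\sqrt\eps\,|\partial_n\bar w|\lesssim1,\qquad h|D^2\bar w|\lesssim h\delta^{-2}\lesssim1 .
\]
Consequently $|q|^2_{\cF,2}\lesssim\sqrt\delta$.

For the deluxe scaling, $p=D^{(2)}_\cF q$ solves $(S_\cF^{(1)}+S_\cF^{(2)})p=S_\cF^{(2)}q$. Testing with $p$ gives $|p|_{\cF,1}\le|q|_{\cF,2}$. By Lemma \ref{hardy},
\[
\|p\|^2_{L^2(\Sigma)}\le\sqrt\eps\,\|p\|_*^2\lesssim\delta^{3/2}.
\]
For small $\eps$, the vector $D^{(1)}_\cF q=q-p$ thus has a first component of squared $L^2(\Sigma)$ norm $\gtrsim\delta$. The same holds for the $\rho$-scaling, where $D_\cF^{(1)}q=q/2$. This vector is the trace of $E_Du$ on $\cF$. Lemma \ref{sub} with $d=\sqrt\eps\sim\delta$ now gives $|E_Du|^2_S\gtrsim\sqrt\delta$, and hence $\lmax\gtrsim\sqrt\delta/\eps\sim\eps^{-3/4}$.
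\end{proof}

\begin{remark}
For the conductivities of \cite{HPS}, $\sigma_l/\sigma_n\approx95$ and $\sigma_l/\sqrt{\sigma_t\sigma_n}\approx30$. The meshes used there are far coarser than (\ref{fine}). Our lower bounds therefore do not conflict with the small condition numbers reported in that paper, and they do not predict a gain on those meshes. We have not tested the fiber scaling numerically.
\end{remark}

\section{Conclusions}
On a slab satisfying (A1)--(A3), with fine meshes and boundedly many constraints per face and edge, the linear dependence of (\ref{hps}) on $\sigma_l/\sigma_n$ cannot be improved for deluxe scaling. The diagonal weights built from (\ref{theta}) reduce it to $\sigma_l/\sqrt{\sigma_t\sigma_n}$ with the same coarse space, and no scaling acting on faces and edges can reduce it further. If $\sigma_t$ is comparable to $\sigma_l$, the upper and lower bounds also agree in the power of $\log(H/h)$. We have not determined the exact logarithmic factor for $\sigma_t\ll\sigma_l$, nor whether the exponent $3/4$ in Theorem \ref{twist} is sharp. The extension to curved ventricular walls and irregular subdomains also remains open.

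\end{document}
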